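# In-Context Learning of Hamilton–Jacobi Equations Needs Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context operator learning predicts solutions of an unknown partial differential equation from a prompt of example input and output pairs. The known universality theorem for this task uses a prompt that forms a fine net of the whole input set, and it leaves open how many examples PDE solution operators really need. We answer this question for Hamilton–Jacobi equations with an unknown smooth Hamiltonian in dimension $d\ge2$. For inputs in the unit ball of $W^{r,\infty}$ with $r$ large, uniform accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-d/r}))$ examples. Up to the constant in the exponent, this is the size of an $\varepsilon$-net of the inputs, although the operator class has polynomial metric entropy. The lower bound holds for every architecture, for noiseless and adaptively chosen examples, and when only a source term is unknown. Exponential lower bounds also hold for every $r$, and for time-independent Hamiltonians when $d\ge3$. For convex Hamiltonians, by contrast, $O(\varepsilon^{-d})$ examples and a DeepOSets network of polynomial size suffice.

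## 1 Introduction

A neural operator is usually trained for one equation. An in-context model such as ICON [25] is trained for a family of equations, and it must work out from the examples in its prompt which member it faces. The approach is useful only if short prompts contain enough information.

Chiu, Nambiar, Syed, Siegel and Braga-Neto [7] formalized the task as uniform approximation of a compact set of operators on a compact set $V$ of inputs. They proved that their DeepOSets architecture is universal. Their prompts are nets of $V$, whose size is exponential in a power of $1/\varepsilon$. They asked for quantitative bounds on the number of examples and the size of the network, particularly for operators that come from PDEs.

One might expect PDEs to need far fewer examples than a net. An unknown PDE is specified by a smooth function of finitely many variables, so polynomially many bits describe its solution operator to accuracy $\varepsilon$. We show that this expectation fails for the equations
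$$\partial_tv+H(t,x,\nabla v)=0,\qquad v(0,\cdot)=u. \tag{1}$$
A smooth equation of this form can compare its initial condition with a hidden pattern and then erase every trace of the comparison unless the two match.

### 1.1 Our Contributions

1. We prove an *exponential lower bound* on the number of in-context examples for (1), with the *sharp exponent* for sufficiently smooth inputs (Theorem 5.1). To our knowledge, this is the first exponential sample lower bound for solution operators of a smooth local PDE in fixed dimension and over a fixed time.
2. We extend the exponential bound to *time-independent* Hamiltonians (Theorem 5.2).
3. We construct a DeepOSets network of *polynomial size and context length* for convex Hamiltonians (Theorem 4.1).
4. We show that, for root-mean-square error and worst-case input distribution, no learner beats the *Monte Carlo rate* by more than a logarithmic factor, however smooth the Hamiltonians and inputs are (Theorem 6.1).

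## 2 Related Work

Positive results are known for several structured classes. Linear elliptic solution operators can be learned from polylogarithmically many examples [5, 20]. Cole et al. [8] obtain algebraic in-context rates for linear problems. For differential equations that depend analytically on $n$ parameters, $2n+1$ experiments suffice [21]. Networks of algebraic size approximate classical solutions of a given Hamilton–Jacobi equation [16] and solutions of semilinear parabolic equations [19].

Exponential lower bounds have concerned abstract classes. Balls of Lipschitz or Fréchet differentiable operators require exponentially many parameters [16, 24] and samples [15]. Closest to our results, Grohs, Lanthaler and Trautner [12], building on [13], limit the sampling rate in $L^q$ to $1/q$ for classes defined by approximability with neural operators. The hard operators in these works are not required to solve a PDE. The survey [6] names classes arising from specific PDEs as a direction for minimax analysis.

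Our proof uses several known ideas. Hiding one of many disjoint perturbations is a standard device for query lower bounds [2, 13]. Forward and backward Hamilton–Jacobi flows produce convex envelopes [10, 17]. We iterate Hopf's formula [4, 18], as is done in the Lions–Souganidis theory of pathwise solutions [22]. Tao [23] builds logic gates into an evolution equation. Theorem 4.1 puts the max-plus method [1, 11] in network form. The new step is to perform many gates in unit time under a fixed bound on the derivatives of $H$, while erasing the intermediate results exactly for every initial condition.

## 3 Mathematical Formulation of the Context Length Problem

Fix integers $d\ge2$ and $k,r\ge1$, and a number $M>0$. Let $\mathcal H$ consist of the functions $H$ on $[0,1]\times\mathbb T^d\times\mathbb R^d$ with $|H(t,x,0)|\le M$ whose weak partial derivatives of orders $1,\dots,k$ are bounded by $M$. For $u\in C(\mathbb T^d)$, let $G_Hu$ be the viscosity solution of (1) at time $1$. We use the following standard consequences of the comparison principle [3, 9].

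- $G_H$ commutes with adding constants and is nonexpansive in the supremum norm.
- The Lipschitz constant of $v(t,\cdot)$ is at most $\operatorname{Lip}(u)+t\|\nabla_xH\|_\infty$. Moreover, $\|G_Hu-G_{H'}u\|_\infty$ is at most the supremum of $|H-H'|$ over momenta up to this bound.
- If $|\partial_{p_i}H|\le c$, then information travels in the direction $x_i$ with speed at most $c$.

The queries and operators are
$$V=\{u:\|D^ju\|_\infty\le1\text{ for }0\le j\le r\},\qquad \mathcal K=\{G_H|_V:H\in\mathcal H\}.$$
Both sets are compact in the uniform norm, as required in [7]. By [14] and the second fact above, they have $\varepsilon$-nets with at most $\exp(C\varepsilon^{-d/r})$ and $\exp(C\varepsilon^{-(2d+1)/k})$ elements, respectively. In the main text, $c$ and $C$ may depend on $d,k,r,M$.

### 3.1 Examples

The following equations belong to the class for a suitable $M$, after a modification at large $|p|$.

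**Burgers' equation and optimal control.** The Hamiltonian $|p|^2/2-f(t,x)$ gives the forced inviscid Burgers equation in potential form. Like the Hamiltonians of optimal control, it is convex in $p$.

**Differential games.** Two-player games lead to nonconvex Hamiltonians, such as $(p_1^2-p_2^2)/2-f(t,x)$.

### 3.2 Context length

We give the learner much more freedom than a network has.

**Definition 3.1.** A *learner with budget $m$* chooses $u_1,\dots,u_m\in C(\mathbb T^d)$ one at a time and receives each function $G_Hu_i$ exactly. It may use randomness, earlier answers and unlimited computation. It then returns a map $\hat G:V\to C(\mathbb T^d)$. It is *$\varepsilon$-accurate* if
$$\Pr\big(\|\hat Gu-G_Hu\|_{L^1}\le\varepsilon\big)\ge\tfrac23\qquad\text{for every }H\in\mathcal H,\ u\in V.$$
The least budget of an $\varepsilon$-accurate learner is denoted by $m(\varepsilon)$.

A network that approximates $\mathcal K$ to accuracy $\varepsilon$ in the sense of [7], together with any of its admissible prompts, is such a learner.

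**Lemma 3.2.** We have $\log m(\varepsilon)\le C\min\{\varepsilon^{-d/r},\varepsilon^{-(2d+1)/k}\}$. This bound is attained with fixed example inputs from $V$ and with error measured in the supremum norm.

*Proof.* For the first bound, use an $\varepsilon$-net of $V$ and return the output of the nearest example.

For the second, take an $\varepsilon/3$-net of $\mathcal K$. For each pair of its elements, include an input at which they differ most. Return an element that fits all examples within $\varepsilon/3$. It is within $2\varepsilon/3$ of the net element nearest to $G_H$. ∎

## 4 A DeepOSets Network for Convex Hamiltonians

A DeepOSets network [7] with grid $\mathbf x$ has the form
$$\hat G(u)(y)=\Psi(y)\cdot\rho\Big(u(\mathbf x),\ \frac1m\sum_{i=1}^m\Phi\big(u_i(\mathbf x),(Gu_i)(\mathbf x)\big)\Big).$$

**Theorem 4.1.** There are $m\le C\varepsilon^{-d}$ fixed 1-Lipschitz example inputs, and ReLU networks $\Phi,\rho,\Psi$ with at most $C\varepsilon^{-2d}$ nonzero weights, such that $\|\hat Gu-G_Hu\|_\infty\le\varepsilon$ for every $u\in V$ and every $H\in\mathcal H$ that is convex in $p$.

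*Proof.* Let $x_1,\dots,x_m$ be a grid of spacing $h$, and put $u_j=\operatorname{dist}(\cdot,x_j)$. Every $u\in V$ is within $\sqrt d\,h$ of $\min_j\{u(x_j)+u_j\}$.

A minimum of finitely many Lipschitz solutions is a supersolution and satisfies the equation almost everywhere. For convex $H$ it is therefore a solution [3, Section II.5]. Hence $G_Hu$ is within $\sqrt d\,h$ of $\min_j\{u(x_j)+G_Hu_j\}$.

Choose $C_0$ with $|G_Hu_j|\le C_0$ for all $H$ and $j$, and set
$$\Phi(\mathbf a,\mathbf b)_{jl}=m\,(b_l+C_0-2C_0a_j/h)_+ .$$
Only example $j$ contributes to this coordinate, so its pooled value is $G_Hu_j(x_l)+C_0$. Let $\rho_l$ compute $\min_j\{u(x_j)+G_Hu_j(x_l)\}$, which takes $O(m)$ weights for each $l$. Let $\Psi$ list the piecewise linear hat functions of the grid. The outputs $G_Hu$ are uniformly Lipschitz, so the error is at most $Ch$. ∎

## 5 Exponential Context Length for Nonconvex Hamiltonians

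Put $\bar r=\max\{r,200dk\}$. From now on $M\ge M_0$, where $M_0$ depends only on $d$ and $k$.

**Theorem 5.1 (Sharp context length).** For all small $\varepsilon$,
$$\log m(\varepsilon)\ge c\,\varepsilon^{-d/\bar r}.$$
This holds even if the learner is told $H$ up to an additive source term $f(t,x)$. In particular, for $r\ge200dk$,
$$c\,\varepsilon^{-d/r}\le\log m(\varepsilon)\le C\,\varepsilon^{-d/r}.$$

**Theorem 5.2 (Time-independent equations).** Let $d\ge3$ and let $\varepsilon$ be small. Suppose a learner uses 1-Lipschitz example inputs and is $\varepsilon$-accurate for all time-independent $H\in\mathcal H$. Then its budget is at least $\exp(c\,\varepsilon^{-(d-1)/\bar r})$.

*Remark.* The first bound of Lemma 3.2 applies to the class of all nonexpansive operators. Thus, for large $r$, knowing that the operator solves a smooth equation (1) saves at most a constant factor in $\log m$. For arbitrary $r$ and $k$, the exponents in Lemma 3.2 and Theorem 5.1 differ by a factor bounded in terms of $d$.

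Both theorems rest on the following construction. We abbreviate $G_{H_\sigma}$ to $G_\sigma$.

**Theorem 5.3.** Let $n$ be a large power of two and let $0<a\le n^{-200k}$. There are a set $\mathcal C\subset\{0,1\}^n$ with $|\mathcal C|\ge e^{n/8}$, smooth Hamiltonians $H_\emptyset,H_\sigma\in\mathcal H$, and inputs $u_\sigma$, for $\sigma\in\mathcal C$, such that:

1. The sets $E_\sigma=\{u\in C(\mathbb T^d):G_\sigma u\ne G_\emptyset u\}$ are at mutual distance at least $a/16$ in the supremum norm.
2. $G_\emptyset u_\sigma-G_\sigma u_\sigma\ge a/20$ on a ball whose radius depends only on $d$.
3. $\|D^ju_\sigma\|_\infty\le C_j\,a\,n^{j/d}$ for every $j\ge0$.
4. $H_\sigma-H_\emptyset$ does not depend on $p$.

*Overview of the proof.* The complete proof is in Appendix A. By greedy selection and Hoeffding's inequality, there is a code $\mathcal C$ with at least $e^{n/8}$ words and minimum Hamming distance at least $n/4$. The equation extracts numbers $X_{i,s}$, for $1\le i\le n$ and $s\in\{0,1\}$, from its input. For a small $\alpha>0$, it computes a score and a threshold:
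$$S_\sigma=\frac1n\sum_iX_{i,\sigma_i},\qquad T=\frac1n\sum_i\min\Big\{X_{i,0}+\alpha,\ X_{i,1}+\alpha,\ \frac{X_{i,0}+X_{i,1}}2\Big\}-\frac{7\alpha}8. \tag{2}$$
Distinct codewords agree in at most $3n/4$ places. Bound the minimum by $X_{i,\sigma_i}+\alpha$ in those places and by the average in the others. This gives, for every $X$,
$$\tfrac12(S_\sigma+S_{\sigma'})\ge T+\alpha/8\qquad(\sigma\ne\sigma'). \tag{3}$$
So at most one codeword has $S_\sigma<T+\alpha/16$. We arrange that the output is exactly $G_\emptyset u$ for all the other codewords.

A bounded number of initial stages make every input nearly affine on a fixed ball, after a quadratic is added. On a nearly affine function, very small perturbations followed by convex envelopes can carry out the minima and averages in (2). Each such operation is the flow of an equally small Hamiltonian, so all of them fit into unit time. A last envelope erases the intermediate values.

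*Proof of Theorem 5.1.* Take $a=c_1n^{-\bar r/d}$, with $c_1\le1$ small enough that $u_\sigma\in V$. By property 2, we can choose $n\asymp\varepsilon^{-d/\bar r}$ so that $\|G_\sigma u_\sigma-G_\emptyset u_\sigma\|_{L^1}>2\varepsilon$.

Run the learner on $H_\emptyset$. Since the sets $E_\sigma$ are disjoint, one of them contains an example input with probability at most $m/|\mathcal C|$. Outside this event, the run on $H_\sigma$ with the same randomness is identical. Its prediction at $u_\sigma$ cannot be accurate for both operators. Adding the two success probabilities gives
$$\tfrac43\le1+m/|\mathcal C|,$$
so $m\ge e^{n/8}/3$. Property 4 gives the claim about source terms, and Lemma 3.2 gives the upper bound. ∎

Theorem 5.2 is proved in Appendix B, where one space coordinate serves as a clock.

## 6 Consequences for the Average Error

For $1\le q<\infty$, define
$$e_q(m)=\sup_\mu\ \inf_{\text{learners}}\ \sup_{H\in\mathcal H}\Big(\mathbb E\int\|\hat Gu-G_Hu\|_\infty^q\,d\mu(u)\Big)^{1/q}.$$
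Here $\mu$ ranges over probability measures on $V$, and the learners have budget $m$.

**Theorem 6.1.** For large $m$,
$$c\,m^{-1/q}(\log m)^{-\bar r/d}\le e_q(m)\le C\,m^{-1/(q+(2d+1)/k)}.$$

*Proof.* Choose $n\asymp\log m$ with $e^{n/8}\ge2m$, and take $a=c_1n^{-\bar r/d}$. Let $\mu$ be uniform on $2m$ of the inputs $u_\sigma$. For one of these, the run on $H_\emptyset$ misses $E_\sigma$ with probability at least $1/2$. The expected $q$-th power errors for $H_\emptyset$ and $H_\sigma$ then sum to at least $(a/40)^q/(4m)$.

For the upper bound, draw the examples independently from $\mu$. Return an element of an $\varepsilon$-net $\mathcal N$ of $\mathcal K$ that fits them within $\varepsilon$. The probability that its error exceeds $\varepsilon$ on a set of measure greater than $t$ is at most $|\mathcal N|e^{-mt}$. Since $\mathcal K$ is bounded, the expected $q$-th power error is at most
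$$\varepsilon^q+C^q(1+\log|\mathcal N|)/m.$$
Take $\varepsilon=m^{-1/(q+(2d+1)/k)}$. ∎

For $q=2$, the best algebraic rate therefore never exceeds $1/2$, and it tends to $1/2$ as $k\to\infty$.

## 7 Discussion and Limitations

The lower bounds are asymptotic and concern the worst equation in the class. We have not optimized $M_0$ or the threshold $200dk$, and the results do not predict performance at the accuracies used in current experiments. For nonconvex Hamiltonians we bound the length of the prompt, and hence the cost of reading it. We do not bound the number of weights, which an architecture may share across examples.

Several cases remain open: one space dimension, time-independent equations in two dimensions, and the exact exponent in Theorem 5.2 or for small $r$. The construction also relies on exact erasure. It does not cover a fixed positive viscosity or prompts that show whole trajectories.

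## 8 Conclusion

Uniform in-context learning of smooth Hamilton–Jacobi equations needs exponentially many examples. For sufficiently smooth inputs, prompts that form a net of the input set are optimal up to the constant in the exponent. Locality, smoothness and stability of an equation are therefore not enough to guarantee short prompts. Polynomial guarantees become possible when the Hamiltonian is convex or the error is averaged over inputs.

## Appendix A: Proof of Theorem 5.3

We work on $\mathbb R^d$ and pass to the torus at the end. Write $Q(x)=|x|^2/2$, and let $B_R$ be the closed ball of radius $R$ about the origin. Cutoffs are smooth and take values in $[0,1]$. Constants in this appendix depend only on $d$ and on the number of derivatives being estimated.

Let $\operatorname{co}f$ and $f^*$ denote the convex envelope and the Legendre transform of a continuous superlinear function $f$. A *contact point* is a point where $f=\operatorname{co}f$. If an affine function $\pi$ supports $\operatorname{co}f$ at $x$, then $x$ lies in the convex hull of the compact set $\{f=\pi\}$. Consequently,
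$$\{f=\pi\}\subset E\quad\Longrightarrow\quad\operatorname{co}f(x)=\operatorname{co}(f|_E)(x), \tag{4}$$
where the right side uses only convex combinations of points of $E$.

### A.1 Convex envelopes as flows

Write $[H]$ for the time-one map of a time-independent Hamiltonian. We call such a map a *stage*.

**Lemma A.1.** Let $v$ be bounded and Lipschitz, and put $W=\operatorname{co}(Q+v)$. Let $\phi$ be smooth and constant outside a ball. Then
$$[-\phi(x)]\,v=v+\phi,\qquad[\tfrac12|p|^2]\,v=Q-W^*,\qquad[-\tfrac12|p|^2](Q-W^*)=W-Q,$$
$$[-\phi(x-p)](Q-W^*)=Q-\big(\operatorname{co}(W+\phi)\big)^*.$$
The quadratic stages do not increase the Lipschitz constant. The others increase it by at most $\operatorname{Lip}\phi$.

*Proof.* The first identity is immediate, and the next two are the Hopf–Lax formula. The last is Hopf's formula, which we verify because $W^*$ grows quadratically.

Put $U(t,\cdot)=(W+t\phi)^*$. This is a supremum of affine solutions of $\partial_tU+\phi(\nabla U)=0$. It is therefore a subsolution, and it is jointly convex in $(t,x)$.

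Let $(s,y)$ be a subgradient of $U$ at $(t,x)$, with $t>0$. Then $U(0,x')\ge U(t,x)-st+y\cdot(x'-x)$ for all $x'$. Since $W=U(0,\cdot)^*$,
$$W(y)\le x\cdot y+st-U(t,x)\le W(y)+t\,(s+\phi(y)).$$
Thus $U$ is also a supersolution. It follows that $Q-U$ solves (1) with $H=-\phi(x-p)$. It is bounded and Lipschitz, being the inf-convolution of $W-Q+t\phi$ with $Q$. The Lipschitz bounds are those of Section 3. ∎

Call the operation $W\mapsto\operatorname{co}(W+\phi)$ a *link*. A chain of links needs two quadratic stages, one at each end, and one stage $-\phi(x-p)$ per link. Any single link can instead be performed by the source term $-\phi(x)$, at the cost of two more quadratic stages.

By symmetry, applying the two quadratic stages in the opposite order sends $v$ to $Q-\operatorname{co}(Q-v)$.

### A.2 Flattening the input

Let $\Delta=\{x:\mathbf n_i\cdot x\le4\text{ for }0\le i\le d\}$ be a regular simplex with unit normals $\mathbf n_i$. It contains $B_4$. Put
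$$\omega(x)=\sum_i\vartheta(\mathbf n_i\cdot x),$$
where $\vartheta\ge0$ is smooth, vanishes on $(-\infty,4]$, and grows fast enough that $\omega\ge2Q-C$.

Let $\chi$ be a compactly supported cutoff equal to $1$ on $B_R\supset\Delta$. For $0<\tau<1$, define
$$P=Q-(1-\tau)\chi Q,\qquad g=-\operatorname{co}(P-u),\qquad W=\operatorname{co}(g+2P+\chi\omega). \tag{5}$$

A bounded number of stages produce $W$ from $u$. Add $Q-P$, and apply $v\mapsto Q-\operatorname{co}(Q-v)$ to obtain $Q+g$. Then add $2P-2Q+\chi\omega$. The resulting $v$ satisfies $\operatorname{co}(Q+v)=W$. Both added functions have compact support and derivatives bounded independently of $\tau$.

**Lemma A.2.** There are $R$ and $C_1\ge1$, depending only on $d$, with the following property. For every continuous $u$ of oscillation at most $d$, there is an affine function $\ell$ such that
$$W\ge\ell\text{ on }\mathbb R^d,\qquad W\ge\ell+|x|\text{ outside }B_R,\qquad W\le\ell+C_1\tau\text{ on }B_4.$$
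If also $\|D^2u\|_\infty\le\tau$, then $W=u+\tau Q$ on $B_4$.

*Proof.* We may assume $|u|\le d$. Since $\tau Q\le P\le Q$, the concave function $g$ satisfies $-d-Q\le g\le d$. Put
$$f=g+2(1-\chi)Q+\chi\omega,$$
so that $W=\operatorname{co}(f+2\tau\chi Q)$. We have $f\ge Q-C$ everywhere and $f\le d$ on $B_4$, with $C$ independent of $R$.

Let $\ell$ support $\operatorname{co}f$ at $0$. These two bounds control the coefficients of $\ell$ independently of $u$ and $R$. We can therefore fix $R$ so that $Q-C\ge\ell+|x|$ for $|x|\ge R$. The set $Z=\{f=\ell\}$ then lies in the interior of $B_R$, where $f=g+\omega$. Also $0\in\operatorname{conv}Z$.

We claim that $\Delta\subset\operatorname{conv}Z$. Let $z\in Z$ be an extreme point of $\operatorname{conv}Z$. Suppose that $\mathbf n_j\cdot z\ge4$ for at most $d-1$ indices. Then $\omega$ is constant on a short segment centered at $z$ and orthogonal to those normals. On this segment, $f-\ell$ is concave and nonnegative, and it vanishes at the midpoint. Hence it vanishes throughout, contradicting extremality.

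Since $\sum_j\mathbf n_j=0$, exactly one index $i$ therefore has $\mathbf n_i\cdot z<4$. Call $i$ the type of $z$. Every type occurs, because $0\in\operatorname{conv}Z$.

Let $v_j$ be the vertex of $\Delta$ opposite face $j$. In barycentric coordinates, a point of type $i$ has the form
$$z=v_i+\sum_{j\ne i}c_j(v_i-v_j),\qquad c_j\ge0.$$
A linear functional whose maximum on $\Delta$ is attained at $v_i$ is thus at least as large at $z$. This proves the claim.

It follows that $\operatorname{co}f=\ell$ on $\Delta$. The three inequalities now follow from $\operatorname{co}f\le W\le\operatorname{co}f+C_1\tau$ and $\operatorname{co}f\ge Q-C$.

Finally, suppose $\|D^2u\|_\infty\le\tau$. Then $\tau Q-u$ is a convex minorant of $P-u$, with equality on $B_R$. So $g=u-\tau Q$ there. Moreover,
$$g+2P+\chi\omega\ge u+P\ge u+\tau Q,$$
with equality on $\Delta$. The last function is convex, so it equals $W$ on $\Delta$. ∎

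### A.3 Arithmetic by convex envelopes

Let $N$ be large. Let $Y\subset B_{1/2}$ be a finite set of *sites* at mutual distance at least $1/N$. A *move* consists of:

- three distinct sites with $y_*=\theta y_-+(1-\theta)y_+$ and $0<\theta<1$, such that all other sites are at distance at least $1/N$ from the segment $[y_-,y_+]$;
- a *shift* $t\in[-10,10]^Y$.

The move sends $z\in\mathbb R^Y$ to $z'=z+t$, and then replaces $z'(y_*)$ by
$$\min\{z'(y_*),\ \theta z'(y_-)+(1-\theta)z'(y_+)\}. \tag{6}$$
The three sites form one *group* of the move. Each other site is a group by itself.

Fix a sequence of $L\le N$ moves, with shifts $t_j$. Put $\eta=N^{-6}$ and $\eta_j=(2L+1-2j)\eta$, and let $D_j(y)=y+B_{\eta_j}$.

**Lemma A.3.** There are affine functions $\ell_{j,y}$, independent of the shifts, and smooth functions $\phi_j$ supported in $B_3$, with
$$|\ell_{j,y}(x)|\le21N^{14}(1+|x|),\qquad0\le\phi_j\le2N^{15},\qquad\|\phi_j\|_{C^k}\le CN^{15+6k}.$$
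The only shift on which $\phi_j$ depends is $t_j$, and on $D_{j-1}(y)$ only $t_j(y)$ enters. These functions have the following property.

Let $w_0\ge0$ be convex and superlinear, with $w_0\le1$ on $B_1$ and $w_0\ge N^{15}|x|$ outside $B_2$. Put $w_j=\operatorname{co}(w_{j-1}+\phi_j)$, and let $z_j$ result from applying the first $j$ moves to $z_0=w_0|_Y$. Then:

**(a)** $|w_j-\ell_{j,y}-z_j(y)|\le1/N$ on $D_j(y)$.

**(b)** On $D_j(y)$ we have $w_j=\operatorname{co}\big((w_{j-1}+\phi_j)|_E\big)$, where $E$ is the union of the balls $D_{j-1}(y')$ over the group of $y$ in move $j$.

**(c)** If the first entry of (6) exceeds the second by more than $2/N$, then $D_{j-1}(y_*)$ can be omitted from $E$.

**(d)** $w_j=w_0$ outside $B_3$.

The computed values in (a) are approximate, but the statements about dependence in (b)–(d) are exact.

*Proof.* **Construction.** For move $j$, let
$$F(x)=\operatorname{dist}(x,[y_-,y_+])^2+\frac{|x|^2}{4N^2}.$$
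For the three sites of the move, let $\lambda_y$ be the constant $1/(2N^2)$. For every other site, let $\lambda_y$ be the tangent plane of $F$ at $y$. Then $|\lambda_y(x)|\le3(1+|x|)$.

If $y$ and $y'$ are in different groups, then $\lambda_y(y)-\lambda_{y'}(y)\ge N^{-4}/4$. For two sites off the segment, this is the strong convexity of $F$. In the other cases, use $F\le1/(4N^2)$ on the segment and $F\ge N^{-2}$ at the sites off it. Since $\eta_0\le3N^{-5}$, we obtain
$$\lambda_y-\lambda_{y'}\ge N^{-4}/8\quad\text{on }D_0(y). \tag{7}$$

Set $\ell_{0,y}=0$ and $\ell_{j,y}=N^{13}(\lambda_y+20j)$. Choose three kinds of cutoff:

- $\chi_y$ equals $1$ on $D_0(y)$ and is supported within $1/(3N)$ of $y$;
- $\beta_j$ equals $1$ on $B_{\eta_j+\eta}$ and is supported in $B_{\eta_{j-1}}$;
- $\bar\chi$ equals $1$ on $B_2$ and is supported in $B_3$.

Define
$$\phi_j=\sum_y\chi_y\,\big(\ell_{j,y}-\ell_{j-1,y}+t_j(y)\big)+N^{15}\Big(\bar\chi-\sum_y\beta_j(\cdot-y)\Big).$$
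The stated bounds follow directly, with the term $20j$ making the first sum nonnegative. Since $\phi_j\ge0$, we have $w_{j-1}\le w_j\le w_{j-1}+\phi_j$. This proves (d).

**Values.** All values $z_j(y)$ and $z'(y)$ have modulus at most $11N$. We prove (a) by induction with the error bound
$$e_j=(4+44N^2j)\eta_0\le1/N.$$
The case $j=0$ holds because $w_0$ is 4-Lipschitz on $B_{3/4}$.

Put $f=w_{j-1}+\phi_j$ and $z'=z_{j-1}+t_j$. The induction hypothesis gives
$$\big|f-\ell_{j,y}-z'(y)-N^{15}\big(1-\beta_j(\cdot-y)\big)\big|\le e_{j-1}\quad\text{on }D_{j-1}(y). \tag{8}$$
Fix a group. Write $\ell$ for its common affine function $\ell_{j,y}$, and $E$ for the union of its balls $D_{j-1}(y)$. Then
$$f\ge\ell+N^8(1+|x|)\quad\text{outside }E. \tag{9}$$
On the balls of other groups, this follows from (7) and (8). On the rest of $B_2$ we have $f\ge N^{15}$, and outside $B_2$ we have $f\ge N^{15}|x|$.

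For a single site $y$, let $\psi$ be the constant $z_j(y)$. For the group of three sites, let $\psi$ interpolate their values $z_j$, be affine on each side of $y_*$ along the line, and be constant in orthogonal directions. By (6), $\psi$ is convex. Its Lipschitz constant is at most $22N^2$.

By (8), (9) and $z_j\le z'$, the convex function $\ell+\psi-e_{j-1}-22N^2\eta_0$ lies below $f$. Hence
$$w_j\ge\ell+z_j(y)-e_j\quad\text{on }D_{j-1}(y).$$
For the upper bound, use $w_j\le f$ and
$$w_j(y_*+x)\le\theta f(y_-+x)+(1-\theta)f(y_++x). \tag{10}$$
Together with (8), these give $w_j\le\ell+z_j(y)+e_{j-1}$ on $y+B_{\eta_j+\eta}$. This proves (a).

**Dependence.** Let $\pi$ support $w_j$ at a point of $D_j(y)$. We have just shown that $|w_j-\ell|\le12N$ within distance $\eta$ of that point. Therefore
$$|\pi-\ell|\le25N^7(1+|x|)\quad\text{everywhere}.$$
By (9), $\{f=\pi\}\subset E$, and (4) gives (b).

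Under the hypothesis of (c), compare $f(y_*+x)$ with the right side of (10), for $|x|\le\eta_{j-1}$. The affine terms and the terms containing $\beta_j$ in (8) cancel. We obtain $f>w_j$ throughout $D_{j-1}(y_*)$. So this ball does not meet $\{f=\pi\}$, and (4) gives (c). ∎

### A.4 The construction

Set
$$\tau=n^2a,\qquad\kappa=C_1\tau,\qquad\alpha=\frac a\kappa=\frac1{C_1n^2},\qquad h=n^{-4},\qquad N=n^7.$$

**Step 1: the starting function.** Let $u$ be 1-Lipschitz on $\mathbb R^d$, with oscillation at most $d$. Take $W$ and $\ell$ from Lemma A.2.

Fix a smooth convex function $\varpi$ with $0\le\varpi\le|x|$ that vanishes exactly on $B_1$. Apply the link
$$W_0=\operatorname{co}(W+\kappa N^{16}\chi\varpi),\qquad\text{and put}\qquad w_0=(W_0-\ell)/\kappa.$$
Since $\kappa N^{16}\le1$, Lemma A.2 shows that $\ell+\kappa N^{16}\varpi$ is a convex minorant of $W+\kappa N^{16}\chi\varpi$. Thus $w_0\ge N^{16}\varpi$. Also $W_0=W$ on $B_1$, and $w_0\le1+4N^{16}$ on $B_4$.

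So $w_0$ satisfies the hypotheses of Lemma A.3. A link with $\phi$ applied to $w$ is a link with $\kappa\phi$ applied to $\ell+\kappa w$. In particular, the Hamiltonian does not need to know $\ell$.

**Step 2: the sites.** Choose $2n$ points $\xi_{i,s}$ in $B_{1/2}\cap\{x_1>1/4\}$ at mutual distance at least $cn^{-1/d}$. Their lines through the origin are the *input lines*. Choose $O(n)$ further *memory lines* through the origin.

We can arrange that any two lines make an angle of at least $cn^{-2}$. To see this, choose one point for each line, successively, in separated cubes of side $cn^{-1/d}$. The $c'n^{-2}$-neighborhoods of the earlier lines cannot cover the next cube.

The sites are the origin, the points $\pm\xi_{i,s}$, and the points $\pm h\nu$ and $\pm\nu/2$ on each memory line with unit direction $\nu$. The *value* of an input line is the mean of $z(\pm\xi_{i,s})$. The value of a memory line is the mean of $z(\pm h\nu)$. We use two kinds of move.

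- **Read.** Use the segment $[-\xi_{i,s},\xi_{i,s}]$ or $[-h\nu,h\nu]$, with $y_*=0$. This replaces $z(0)$ by its minimum with the value of the line. With a shift of $10$ at the origin, it overwrites $z(0)$ with that value.
- **Write.** Use the segment $[0,\pm\nu/2]$, with $y_*=\pm h\nu$ and a shift of $10$ there. This sets $z(\pm h\nu)=(1-2h)z(0)+2hz(\pm\nu/2)=z(0)+O(h)$.

The values between moves will lie in $[-3,5]$, so a shift of $10$ does force overwriting. Every other site is at distance at least $chn^{-2}\ge1/N$ from the segment used.

**Step 3: the program.** With $O(1)$ moves we can store on a fresh memory line the minimum of two values, their average, or one value plus a constant. For the average, write the two values at the two sites $\pm h\nu$.

Put
$$X_{i,s}=\tfrac12\big(w_0(\xi_{i,s})+w_0(-\xi_{i,s})\big)-Q(\xi_{i,s})/C_1\in[-1,1].$$
A shift in the first move gives the input lines these values. The program then has four parts.

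1. Compute $T$ from (2) and store it on a memory line with direction $\nu_T$.
2. In a single move, add $3$ at the sites $\pm\xi_{i,s}$ whenever $s\ne\sigma_i$. For the index $\emptyset$, add $3$ at all these sites.
3. Take the smaller of the two input values for each $i$, average over $i$, and put the result at the origin. This gives $S_\sigma$, or a number $S_\emptyset\ge2$ for the index $\emptyset$.
4. In the last move, take the minimum of $z(0)$ and the value of the line $\nu_T$.

Parts 2 and 3 do not use the line $\nu_T$. There are $L=O(n)$ moves, and only the shift in part 2 depends on the index. Moves are nonexpansive in the maximum norm, so the total writing error is $O(nh)=o(\alpha)$, uniformly in $u$. In particular,
$$z_L(0)=\min\{S_\sigma,T\}+o(\alpha), \tag{11}$$
and likewise for $\emptyset$.

We claim that
$$S_\sigma\ge T+\alpha/16\quad\Longrightarrow\quad w_L^\sigma=w_L^\emptyset\text{ on }B_\eta. \tag{12}$$
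The two runs agree everywhere through part 1. During parts 2 and 3, each of the sites $\pm h\nu_T$ is a group by itself and has zero shift. By Lemma A.3(b), the runs continue to agree on the balls $D_j(\pm h\nu_T)$. In the last move, both runs satisfy the hypothesis of Lemma A.3(c). Their values on $D_L(0)=B_\eta$ are therefore determined by those two balls. This proves (12).

**Step 4: erasure.** We have $0\le w_L\le N^{17}$ on $B_4$. Let $\tilde\chi$ be a cutoff equal to $1$ on $B_3$ and supported in $B_4$. Let $\beta$ be a cutoff supported in $B_\eta$ with $\beta(0)=1$. Apply one last link, whose result is $\operatorname{co}f$ for
$$f=w_L-\chi_0\ell_{L,0}+N^{18}(1+2\tilde\chi-3\beta).$$
Here $\chi_0$ is the cutoff at the site $0$. The output of the whole evolution is $\ell+\kappa\operatorname{co}f-Q$. The function $f$ has these properties:

- outside $B_3$, it is independent of the index and at least $N^{18}$;
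- on $\partial B_4$, it is at most $1.1N^{18}$;
- on $B_3\setminus B_\eta$, it is at least $2.9N^{18}$;
- on $B_\eta$, it is within $1/N$ of $3N^{18}(1-\beta)+z_L(0)$.

By the second and third properties, there is no contact point in $B_3\setminus B_\eta$. Combining (4) with (12), we find that
$$S_\sigma\ge T+\alpha/16\quad\Longrightarrow\quad\text{the outputs for $\sigma$ and $\emptyset$ coincide on }\mathbb R^d. \tag{13}$$

Suppose instead that $S_\sigma=T-\alpha/8$. By (11), $f_\sigma\le f_\emptyset-\alpha/10$ on $B_\eta$. Let $|x|\le1$. Interpolating between $0$ and $\partial B_4$ gives $\operatorname{co}f_\emptyset(x)\le N^{18}/3$.

A convex combination of contact points that attains $\operatorname{co}f_\emptyset(x)$ must therefore put weight at least $1/2$ on $B_\eta$. Its other points lie outside $B_3$. Using the same combination for $f_\sigma$ gives
$$\kappa\big(\operatorname{co}f_\emptyset-\operatorname{co}f_\sigma\big)\ge a/20\quad\text{on }B_1. \tag{14}$$

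**Step 5: the Hamiltonians.** Realize (5) and all the links by Lemma A.1. Use a source term for the one link that depends on the index. Run the stages on consecutive time intervals, multiplying each Hamiltonian by a smooth nonnegative bump in time with integral one.

The bounded number of quadratic and flattening stages receive intervals of fixed length. The links receive intervals of length at least $c/N$. The $C^k$ norm of each link Hamiltonian is then at most
$$C\kappa N^{k+1}N^{18+6k}\le Ca\,n^{49k+135}\le1$$
for large $n$. The Lipschitz constants of the functions added in the links also sum to at most $1$.

All solutions consequently have gradients bounded in terms of $d$. We cut off the stages that depend on $p$ outside this range, which does not change the solutions. The resulting Hamiltonians $\tilde H_\sigma$ have bounded $C^k$ norms and are independent of $x$ outside a ball $B_{R'}$. Information travels a total distance at most $R''$. Both radii depend only on $d$.

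Periodize $\tilde H_\sigma$ with period $\Lambda>2(R'+R''+1)$. For $\Lambda$-periodic data, finite propagation speed shows that this does not change the output on $[-\Lambda/2,\Lambda/2]^d$. Rescale to the unit torus by using $\tilde H_\sigma(t,\Lambda x,p/\Lambda)$.

To admit all continuous inputs, precede this evolution by the two stages $\pm\sqrt{d(1+|p|^2)}$ on $\mathbb T^d$, and rescale time. By the Hopf–Lax formula, the first stage gives
$$x\mapsto\min_{|z|\le\sqrt d}\big\{u(x+z)-\sqrt{d-|z|^2}\big\}=\min_{y\in\mathbb T^d}\big\{u(y)-\sqrt{d-\operatorname{dist}(x,y)^2}\big\}.$$
This function is 1-Lipschitz because $\operatorname{dist}(x,y)\le\sqrt d/2$. The second stage is the corresponding sup-convolution. It returns a 1-Lipschitz function $u^\flat\le u$, and Steps 1–4 apply to $u^\flat(\cdot/\Lambda)$.

If $\|D^2u\|_\infty\le d^{-1/2}$, then $u^\flat=u$. Indeed, the expression minimized over $z$ is then convex. Given $y$, the vector $z$ with $z/\sqrt{d-|z|^2}=-\nabla u(y)$ is a minimizer at $x=y-z$, which gives $u^\flat(y)\ge u(y)$.

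We have obtained $H_\emptyset,H_\sigma\in\mathcal H$ for $M\ge M_0(d,k)$, and property 4 holds.

**Step 6: the remaining properties.** The map $u\mapsto W$ is nonexpansive. The function $\ell$ contributes the same constant to every $X_{i,s}$, and this constant cancels in $S_\sigma-T$. Hence $\kappa(S_\sigma-T)$ is a 2-Lipschitz function of the input.

Let $u\in E_\sigma$ and $u'\in E_{\sigma'}$, with $\sigma\ne\sigma'$. By (13) and (3),
$$(S_{\sigma'}-T)(u)>3\alpha/16,\qquad(S_{\sigma'}-T)(u')<\alpha/16.$$
Therefore $\|u-u'\|_\infty\ge\kappa\alpha/16=a/16$. This is property 1.

Finally, let $u_\sigma(\cdot/\Lambda)$ be the periodic extension of a sum of $n$ smooth bumps of height $4a$ and radius $cn^{-1/d}$, centered at the points $\xi_{i,1-\sigma_i}$. Choose the supports disjoint and avoiding the other points $\pm\xi_{i,s}$. Property 3 holds, and $\|D^2u_\sigma\|_\infty\le Can\le\tau$.

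So $u_\sigma^\flat=u_\sigma$, and the last assertion of Lemma A.2 gives $X_{i,1-\sigma_i}=X_{i,\sigma_i}+2\alpha$ for every $i$. Thus $S_\sigma=T-\alpha/8$, and (14) gives property 2. ∎

## Appendix B: Proof of Theorem 5.2

Apply Theorem 5.3 in dimension $d-1$, with $a=c_1n^{-\bar r/(d-1)}$. The Hamiltonians $H_\sigma$ vanish near $t=0$ and $t=1$. Extend them by zero, and then periodically in $t$ with period $2\cdot10^5$. Since we now use only 1-Lipschitz inputs, we may cut them off at large $p$ and assume $|H_\sigma|\le C_2$. Here the index may also be $\emptyset$.

We add a coordinate $\zeta$ with the same period. A moving strip will apply the evolution of $H_\sigma$ to a range of slices $u(\zeta,\cdot)$. The slices at the edges of that range will then be erased.

**The equation.** Let $b$ be a constant that is large compared with $C_2$ and $d$. Choose the following functions.

- $\Gamma$ is smooth, even and convex. It vanishes on $[-2b,2b]$, and $\Gamma'=1$ on $[3b,\infty)$.
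- $\chi_b$ is a cutoff equal to $1$ on $[-2b,2b]$ and supported in $[-3b,3b]$, with $|\chi_b'|\le2/b$.
- $\Theta_0(\zeta)=-5b(|\zeta|-20)_+$ for $|\zeta|\le10^5$, extended periodically.
- $\Theta$ is the mollification of $\Theta_0$ by an even kernel supported in $[-0.1,0.1]$.

Consider
$$\partial_tv+\Gamma(\partial_\zeta v)+1000\,\chi_b(\partial_\zeta v)\,H_\sigma(\zeta-30+1000t,\,x,\nabla_xv)=0,\qquad v(0)=u+\Theta. \tag{15}$$
Put $t_1=0.06$, and run the equation until $t_2=t_1+8$.

In the coordinate $\zeta'=\zeta-30+1000t$, equation (15) is time-independent. Subtracting $\Theta(\zeta'+30)$ from $v$ keeps it time-independent and removes $\Theta$ from the initial condition. After rescaling $\zeta'$ and $t$, its Hamiltonian belongs to $\mathcal H$ if $M_0$ is large enough. These changes do not depend on the index. It therefore suffices to study $v(t_2)$ for 1-Lipschitz $u$, normalized so that $|u|\le d$.

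The propagation speed of (15) in $\zeta$ is at most $1+2000C_2/b\le2$. Its last term vanishes outside the strip $\zeta\in30-1000t+[0,1]$.

**The state at time $t_1$.** First replace $\Theta$ by $0$. Evolving each slice separately under $1000H_\sigma(\zeta-30+1000t,\cdot,\cdot)$ gives a function that is $(1+2C_2)$-Lipschitz in $\zeta$. At such slopes $\Gamma=0$ and $\chi_b=1$, so this function solves (15). By finite propagation speed, the actual solution satisfies
$$v(t_1,\zeta,\cdot)=G_\sigma\big(u(\zeta,\cdot)\big)\qquad\text{for }|\zeta|\le19. \tag{16}$$

On the two ramps of $\Theta$, the initial slope in $\zeta$ has modulus at least $4b$. At these slopes $\Gamma$ is affine and $\chi_b=0$. Outside the domains of influence of the corners, the solution on a ramp is therefore a translate of its initial data plus a function of time. The corner at $\pm10^5$ is far from the strip. It follows that $v(t_1)$ is independent of the index for $|\zeta|\ge21$.

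Comparison also gives, everywhere,
$$|v(t_1)-\Theta_0|\le\frac b2+d+t_1\big(\Gamma(5b+1)+1000C_2\big)\le b. \tag{17}$$

**Erasing the edges.** For $t_1\le t\le t_2$, the strip lies on the left ramp, outside the domains of influence of its corners. The last term of (15) therefore vanishes. The Hopf–Lax formula gives
$$v(t_2,\zeta,x)=\min_{|y-\zeta|\le8}\Big\{v(t_1,y,x)+8\,\Gamma^*\Big(\frac{y-\zeta}8\Big)\Big\}. \tag{18}$$
The second summand increases with $|y-\zeta|$ at a rate between $2b$ and $3b$.

No $y\in[19,21]$ is a minimizer in (18). There are two cases.

- If $y\le\zeta+4$, replace $y$ by $y+4$. This lowers $\Theta_0$ by at least $15b$ and raises the second summand by at most $12b$.
- If $y>\zeta+4$, replace $y$ by $y-4$. This lowers the second summand by at least $8b$ and raises $\Theta_0$ by at most $5b$.

In both cases the gain exceeds the total error $2b$ allowed by (17). By symmetry, no $y\in[-21,-19]$ is a minimizer either.

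**Conclusion.** If no slice of $u$ belongs to $E_\sigma$, then (16) and (18) show that the outputs for $\sigma$ and $\emptyset$ coincide. The sets $E_\sigma$ are $a/16$-separated, so the slices of a 1-Lipschitz function on $\mathbb T^d$ meet at most $1+16/a$ of them.

Now take the query $u(\zeta,x)=u_\sigma(x)$, which lies in $V$. By (16) and (18), for $|\zeta|\le10$ its two outputs are $G_\sigma u_\sigma$ and $G_\emptyset u_\sigma$. They differ by at least $ca$ in $L^1(\mathbb T^d)$.

Choose $n\asymp\varepsilon^{-(d-1)/\bar r}$ so that $ca>2\varepsilon$. The argument for Theorem 5.1 now gives
$$m\ge\frac{e^{n/8}}{3(1+16/a)}\ge\exp\big(c\,\varepsilon^{-(d-1)/\bar r}\big).\qquad∎$$
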